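# Exchange Before Averaging: A Tight Tradeoff for Symmetric Hybrid Federated Learning on Interpolating Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hybrid federated learning (FL) exchanges embeddings within silos and averages models across silos. The HFM algorithm of Peng, Wu, Bian, and Xu exchanges first, so its devices train against embeddings of models that averaging has just overwritten. We show that this seemingly wasteful order can reduce the required number of rounds quadratically. We study full-batch least squares with a minimizer shared by all silos. Protocols are symmetric: every silo runs the same deterministic, coordinate-free program, with unlimited memory and computation. Let $\kappa\ge16$ be the ratio of the cross-device coupling to the growth constant of the averaged Moreau envelope. With $P$ averaging rounds, $S$ exchanges of unaveraged embeddings, and unlimited exchanges of averaged ones, the minimax relative error is $\exp(-\Theta(P/\kappa+\sqrt{\min\{S,P\}P/\kappa}))$, up to a constant factor. Thus averaged embeddings alone require $\Theta(\kappa\log(1/\epsilon))$ rounds, whereas the order used by HFM permits the optimal $\Theta(\sqrt\kappa\log(1/\epsilon))$. The faster rate extends to differentiable convex losses under the same assumptions. It needs a new local update: we prove that full-batch HFM itself diverges on some such least-squares problem for every learning rate.**

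***Index Terms*—Communication complexity, hybrid federated learning, lower bounds, multimodal learning, stale embeddings.**

## I. Introduction

Multimodal Internet of Things systems divide their data in two directions. Silos, such as homes or factories, hold different samples, and the devices in a silo observe different modalities. Hybrid FL handles the first division by horizontal FL (HFL), which averages models. It handles the second by vertical FL (VFL), which exchanges embeddings.

Whenever both operations are due, one must come first. The methods in [2] and [3] average and then exchange, so each device sees embeddings of the new global model. HFM [1, Algorithm 1] does the reverse. A device restarts from its averaged parameters but keeps embeddings produced by the unaveraged parameters of its neighbors.

In [1], stale information is treated as a source of error, which suggests swapping the two operations. However, an unaveraged embedding also tells a device how its neighbors responded to their own silo's data, and averaging can erase that response. This leads to two questions.

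1) *Can* unaveraged embeddings achieve something that averaged embeddings cannot, even with unlimited local work?
2) *How many* unaveraged exchanges are needed to obtain the full benefit?

We answer both for full-batch least squares with a shared minimizer, among deterministic, coordinate-free protocols that treat silos identically. The relevant condition number $\kappa$ measures coupling between devices and does not involve a smoothness constant. For the first question, forbidding unaveraged embeddings raises the number of HFL rounds needed to halve the error from $\Theta(\sqrt\kappa)$ to $\Theta(\kappa)$. For the second, with $S$ unaveraged exchanges this number is

$$\Theta\Big(\sqrt\kappa+\frac{\kappa}{1+S}\Big).$$

The article makes four contributions.

1) We prove a lower bound for all such protocols. On our instances, averaging can only raise the degree of a Laurent polynomial, and only unaveraged exchanges supply negative powers.
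2) We match this bound for every budget, with no logarithmic loss.
3) We attain the $\sqrt\kappa$ rate for differentiable convex losses with a shared minimizer, on the communication schedule of HFM.
4) We show that the original local update of HFM can diverge on that schedule, even with a single local step.

Section II reviews earlier work, and Section III defines the protocols. Section IV gives the algorithms, Section V the guarantees, and Section VI a comparison with existing methods. Section VII concludes. Proofs follow the references.

## II. Related Work

Hybrid methods with local steps combine FedAvg [4] with FedBCD [5]. HFM [1], TDCD [2], and HSGD [3] come with upper bounds for smooth nonconvex stochastic problems, in which staleness adds to the error. Other approaches use duality [6] or assemble the exact centralized gradient [7]. Our setting is narrower than that of [1]–[3], but we determine its optimal rate. We know of no earlier result that separates the two orders or charges for the two kinds of exchange separately.

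For horizontal partitions, the closest work analyzes proximal methods [8] under a shared minimizer [9], [10]. We measure growth through the averaged Moreau envelope, following [10]. Hanzely et al. [11] give optimal methods for the penalized objective used in our Algorithm 1. These methods let a silo optimize its entire model locally, which a vertical partition prevents.

For partitioned variables, Zindari et al. [12] obtain rates governed by a coupling constant, and we adopt their coupling assumption. Luo, Rodomanov, and Stich [13] study algorithms and lower bounds for distributed saddle problems. Neither setting has averaging across silos, so our question does not arise there.

Several tools are borrowed. Our acceleration is that of Monteiro and Svaiter [14], used for FL in [15]. The correction in Algorithm 2 resembles that of DANE [16], and viewing local updates through a surrogate quadratic follows [17]. The lower bound for $S>P$ adapts the chain of Arjevani and Shamir [18]. The bound for $S\le P$ uses extended Krylov spaces [19] and the classical Bernstein–Walsh argument [20]. The new ingredients are the instance that ties these spaces to the order of communication and the algorithm that matches it.

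## III. Problem Formulation

**TABLE I. Essential Notations**

| Notation | Definition |
|---|---|
| $f_m$, $p_m$ | Objective and weight of silo $m\in[M]$ |
| $x^k$, $x^{-k}$ | Block of party $k$, and all other blocks |
| $Q$, $R$ | Local steps per exchange and exchanges per HFL round in HFM |
| $P$ | Number of HFL rounds |
| $S$ | Number of unaveraged exchanges |
| $c$, $\mu$, $\kappa$ | Coupling constant, growth constant, and $c/\mu$ |

The goal is to minimize $\sum_mp_mf_m(x)$, where $p_m>0$ and $\sum_mp_m=1$. A model $x=[x^0,\dots,x^K]$ has one block per device and a possibly empty block $x^0$ for the head. A bar denotes the $p$-weighted average over silos. After receiving full-batch embeddings at $x$, party $(m,k)$ can evaluate the *section* $u\mapsto f_m(u,x^{-k})$. As in HFM, parties access the data through these sections.

A protocol starts from zero and takes steps of three kinds, in an order chosen by the global server.

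1) **HFL round.** Each party uploads finitely many scalars and vectors in its parameter space. The server receives their averages over $m$. For each $k$, it broadcasts scalars and vectors, the latter taken from the span of the block-$k$ averages received so far.
2) **Averaged exchange.** All silos use one point $z$ whose blocks are zero or were broadcast. Party $(m,k)$ learns $f_m(\cdot,z^{-k})$.
3) **Unaveraged exchange.** Each party chooses its own $x_m^k$ and learns $f_m(\cdot,x_m^{-k})$.

The server outputs a model whose blocks lie in the same spans.

*Definition 1:* A protocol is *symmetric* if it is deterministic, parties with equal $k$ run the same program, and each such program is coordinate-free. The last condition means the following for every orthogonal $U$. If each section $g$ in a party's history is replaced by $g\circ U^\top$ and each received vector $v$ by $Uv$, then its output vectors are multiplied by $U$ and its output scalars are unchanged.

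This class contains full-batch HFM and TDCD. It permits momentum, Newton and proximal steps, line searches, control variates, and adaptive schedules. It excludes coordinatewise rules such as Adam, and it excludes sampling or polling individual silos. Polling could pass one silo's private model through the server, which would blur the distinction between the two exchanges.

## IV. Exchange-First Algorithms

Both algorithms run in epochs, each starting from the previous output. The constant $c$ is defined in Section V.

### A. One Unaveraged Exchange per HFL Round

**Algorithm 1:** One epoch from a common point $x_0$, with $j=\lceil7\sqrt\kappa\rceil$.

Set $x_m=v_m=x_0$. For $t=0,\dots,j-1$:

1. Set $y_m=(tx_m+2v_m)/(t+2)$. Exchange embeddings at $y_m$, and average to obtain $\bar y$.
2. Each party replaces $x_m^k$ by a point at which the gradient of
$$u\mapsto f_m(u,y_m^{-k})+\tfrac c2\|u-\bar y^k\|^2+\tfrac{3c}2\|u-y_m^k\|^2\tag{1}$$
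has norm at most $c\|x_m^k-y_m^k\|$. The minimizer is one such point.
3. Exchange embeddings at $x_m$, and average to obtain $\bar x$.
4. Set $v_m^k\leftarrow v_m^k-\frac{t+1}{6c}\big[\nabla_kf_m(x_m)+c(x_m^k-\bar x^k)\big]$.

Return $\bar x$.

*Remark 1:* Steps 1 and 3 each send the messages of one HFM round with $R=1$. The exchange does not wait for the average, so the two can run concurrently.

### B. A Limited Budget of Unaveraged Exchanges

Fix an integer $h\ge1$, and let $\rho=(h+1)c$ and $\lambda=18c/h$. A *plain query* at a broadcast point $z$ makes an averaged exchange and computes

$$u_m^k=\arg\min_u\big\{f_m(u,z^{-k})+\tfrac\rho2\|u-z^k\|^2\big\}.$$

One HFL round then gives the server $\hat g(z)=\rho(z-\bar u)$. A *corrected query* also exchanges embeddings at $u_m$ before that round. The same round then gives $g(z)=\sum_mp_m\nabla f_m(u_m)$ as well.

**Algorithm 2:** One epoch from $x_0$, with parameters $(h,j)$.

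Set $v_0=x_0$ and $\Delta_0=0$. For $t=0,\dots,j-1$:

1. Set $y_t=(tx_t+2v_t)/(t+2)$.
2. Use $24h-1$ plain queries to compute, by formula (11), an approximate solution $x_{t+1}$ of
$$\hat g(x)+\Delta_t+\lambda(x-y_t)=0.\tag{2}$$
3. If $t<j-1$, make a corrected query at $x_{t+1}$ and set
$$\Delta_{t+1}=g(x_{t+1})-\hat g(x_{t+1}),\qquad v_{t+1}=v_t-\tfrac{t+1}{2\lambda}g(x_{t+1}).$$

Return $x_j$.

*Remark 2:* On quadratics, $\hat g$ is generally not the gradient of any function, while $g$ always is. Occasional unaveraged exchanges correct this defect.

## V. Theoretical Analysis

*Assumption 1:* There is $c>0$ such that, for all $m,x,y$,

$$\sum_k\|\nabla_kf_m(x^k,y^{-k})-\nabla_kf_m(x)\|^2\le c^2\|x-y\|^2.$$

For a quadratic, split the Hessian as $H_m=D_m+O_m$, where $D_m$ is its block diagonal. The assumption reads $\|O_m\|\le c$ and places no bound on $D_m$.

*Assumption 2:* The $f_m$ are convex and differentiable and have a common minimizer $\theta^*$.

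*Assumption 3:* There is $\mu>0$ such that the function $F(z)=\sum_mp_m\min_x\{f_m(x)+\frac c2\|x-z\|^2\}$ satisfies

$$F(z)-F(\theta^*)\ge\tfrac\mu2\|z-\theta^*\|^2\quad\text{for all }z.$$

For quadratics this means

$$\sum_mp_m\,cH_m(H_m+cI)^{-1}\succeq\mu I.\tag{3}$$

No single silo has to determine $\theta^*$. When $\kappa\ge2$, condition (3) holds in particular if every $H_m\succeq2\mu I$.

Let $\epsilon^*(S,P)$ be the minimax value of $\|x_{\rm out}-\theta^*\|/\|\theta^*\|$. The infimum is over symmetric protocols with at most $P$ HFL rounds, at most $S$ unaveraged exchanges, and any number of averaged exchanges. The supremum is over quadratic instances with $\theta^*\ne0$ that satisfy Assumptions 1–3, with arbitrary $M$, $K$, and dimensions. The protocol may know $c$ and $\mu$. Up to constants, each instance is a least-squares problem with summed linear embeddings, since $f_m(x)=\frac12\|H_m^{1/2}(x-\theta^*)\|^2$.

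***Theorem 1:*** Let $\kappa\ge16$, $S\ge0$, $P\ge1$, and

$$\varphi=\frac P\kappa+\sqrt{\frac{\min\{S,P\}\,P}{\kappa}}.$$

Then

$$2^{-1/2}e^{-24\varphi}\le\epsilon^*(S,P)\le2^{\,1-\varphi/21000}.$$

Algorithm 2 attains the upper bound. The lower bound holds with two silos and two devices per silo.

*Proof:* See parts A–C of the supplementary material. ∎

*Corollary 1:* In the setting of Theorem 1, let $\epsilon\le1/2$. Relative error $\epsilon$ takes $\Theta(\kappa\log(1/\epsilon))$ HFL rounds without unaveraged exchanges. It takes $\Theta(\sqrt\kappa\log(1/\epsilon))$ if one or more are allowed per HFL round.

*Corollary 2:* In the same setting, relative error $1/2$ with $S$ unaveraged exchanges takes $\Theta(\sqrt\kappa+\kappa/(1+S))$ HFL rounds.

Both corollaries follow by solving $\varphi=\Theta(\log(1/\epsilon))$ for $P$.

*Remark 3:* The optimal rate requires $S=\Omega(P)$, and increasing $S$ beyond $P$ improves the worst-case exponent by at most a constant factor. Exchanging first with $R=1$ sits at this corner of the tradeoff.

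***Theorem 2:*** Under Assumptions 1–3, for losses that need not be quadratic, Algorithm 1 reaches relative error $\epsilon\in(0,1)$ within $2\lceil7\sqrt\kappa\rceil\lceil\log_2(1/\epsilon)\rceil$ HFL rounds and equally many exchanges. If the sections are $L$-smooth, Step 2 can be carried out by $\lceil(1+\frac L{4c})\ln(5+\frac Lc)\rceil$ local gradient steps.

*Proof:* See part D of the supplementary material. ∎

## VI. Comparison With Baselines

Our comparison is analytical. Table II gives the best rate that a symmetric protocol can achieve on each schedule, in the setting of Theorem 1.

**TABLE II. HFL Rounds to Reach Relative Error $\epsilon$**

| Schedule | Budget | Optimal number of rounds |
|---|---|---|
| Average first with $R=1$, as in TDCD | $S=0$ | $\Theta(\kappa\log(1/\epsilon))$ |
| Exchange first with $R=1$, as in HFM | $S=P$ | $\Theta(\sqrt\kappa\log(1/\epsilon))$ |
| Unlimited exchanges within silos | $S=\infty$ | $\Theta(\sqrt\kappa\log(1/\epsilon))$ |

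*Averaging first:* Our hard instances for $S=0$ satisfy $2\mu I\preceq H_m\preceq(\kappa^2\mu/6)I$. Accelerated gradient descent solves them in $O(\kappa\log(1/\epsilon))$ rounds with one gradient per round. On this family, unlimited local work with averaged embeddings improves on that guarantee by at most a constant factor.

*Exchanging first:* The order alone does not deliver the rate in Table II.

***Proposition 1:*** Fix any learning rate $\eta>0$, integers $Q,R\ge1$, and $L>0$. There are two strongly convex, $L$-smooth quadratic silo objectives with a common minimizer, two devices per silo, and a common initial point for which the global models $\Theta_t$ of full-batch HFM satisfy $\limsup_t\|\Theta_t-\theta^*\|^{1/t}>1$.

*Proof:* See part E of the supplementary material. ∎

This includes $Q=R=1$, where swapping the two operations gives ordinary gradient descent. It does not contradict [1, Theorem 1], whose bounded-gradient assumption excludes these instances.

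## VII. Conclusion

For symmetric protocols on full-batch least squares with a shared minimizer, unaveraged embeddings reduce the optimal dependence on $\kappa$ from linear to square root. Theorem 1 also determines their value at every intermediate budget, and Algorithm 1 attains the faster rate for convex losses on the schedule of HFM. We have not optimized the constants. The intermediate tradeoff for nonquadratic losses remains open, as do the effects of mini-batch noise, distinct silo minimizers, and silo sampling.

## Supplementary Material

Auxiliary symbols are local to the argument in which they appear.

### A. Lower Bound in Theorem 1

*Lemma 1:* Suppose all sections seen by a party have the form $\frac12u^\top Du+\langle\ell,u\rangle+\text{const}$ with the same symmetric $D$. If a $D$-invariant subspace contains every such $\ell$ and every received vector, it contains every vector that the party outputs.

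*Proof:* Reflection in the subspace leaves the history unchanged. By Definition 1, it therefore fixes the outputs. ∎

#### 1) The case $S\le P$

Let $\alpha=\min\{1/2,\,2\sqrt{P/(\kappa S)}\}$, with $\alpha=1/2$ if $S=0$. Then $\alpha\ge2/\sqrt\kappa$. Define

$$d_1=\frac{4\mu}{\alpha^2},\quad d_2=\frac{c^2}{(1-\alpha^2)d_1},\quad b_0=\frac{d_1^2}{c^2+d_1^2},\quad b_*=\frac{d_1}{d_1+d_2}.$$

We have $d_1\le c\le d_2$ and

$$\frac{b_0-b_*}{1-b_*}=b_0\Big(1-\frac{c^2}{d_1d_2}\Big)=\alpha^2b_0.\tag{4}$$

Put $\sigma_0=\sqrt{b_0}$ and $\sigma_*=\alpha\sigma_0$. Since $\sigma_0\le\min\{1,d_1/c\}$, we have $\sigma_*\le\min\{1/2,\,4/(\kappa\alpha)\}$. Using $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$ gives

$$\beta:=\Big(\frac{1-\alpha}{1+\alpha}\Big)^S\Big(\frac{1-\sigma_*}{1+\sigma_*}\Big)^P\ge e^{-3(\alpha S+4P/(\kappa\alpha))}\ge e^{-24\varphi}.\tag{5}$$

The last step uses $\alpha S\le2\sqrt{SP/\kappa}$ and $4P/(\kappa\alpha)=\max\{8P/\kappa,\,2\sqrt{SP/\kappa}\}$.

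*Lemma 2:* There are $n$, a diagonal $n\times n$ matrix $B$ with entries in $[b_0,1]$, and a unit vector $\xi$ with the following property. Every real Laurent polynomial $r(b)=\sum_{i=-S}^Pr_ib^i$ with $r(b_*)=1$ satisfies $\|r(B)\xi\|\ge\beta$.

*Proof:* Let $b(\sigma)=(b_0-\sigma^2)/(1-\sigma^2)$. For any $r$ with exponents in $[-S,P]$, the rational function

$$r(b(\sigma))\Big(\frac{\sigma_0-\sigma}{\sigma_0+\sigma}\Big)^S\Big(\frac{1-\sigma}{1+\sigma}\Big)^P$$

has no pole in $\operatorname{Re}\sigma\ge0$ or at infinity. On the imaginary axis, $b(\sigma)\in[b_0,1]$ and both fractions have modulus one. By (4), $b(\sigma_*)=b_*$. The maximum principle yields

$$\beta|r(b_*)|\le\max_{[b_0,1]}|r|.$$

By the separation theorem, $\beta(b_*^i)_{i=-S}^P$ lies in the convex hull of the compact set $\{\pm(b^i)_{i=-S}^P:b\in[b_0,1]\}$. Write it as a finite convex combination with nodes $b_1,\dots,b_n$ and weights $\xi_1^2,\dots,\xi_n^2$, and let $B=\operatorname{diag}(b_1,\dots,b_n)$. If $r(b_*)=1$, then $\beta\le\sum_l\xi_l^2|r(b_l)|\le\|r(B)\xi\|$. ∎

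*The instance.* There are two equally weighted silos and an empty head. Each of the two devices has parameter space $\mathbb R^n\times\mathbb R^n$. Set

$$\Gamma=(I-B)^{1/2},\qquad Z=d_1\Gamma B^{-1/2},\qquad Vw=(\Gamma w,B^{1/2}w),$$

$$D=\begin{pmatrix}d_1I&0\\0&d_2I\end{pmatrix},\quad C=-\begin{pmatrix}0&Z\\Z&0\end{pmatrix},\quad H_1=\begin{pmatrix}D&C\\C&D\end{pmatrix}.$$

The map $V$ is an isometry, and $U=2VV^\top-I$ is the reflection in its range. Let $\theta^*=(V\xi,V\xi)$ and

$$f_1(x)=\tfrac12(x-\theta^*)^\top H_1(x-\theta^*),\qquad f_2(x^1,x^2)=f_1(Ux^1,Ux^2).$$

Assumption 1 holds because $\|Z\|^2\le d_1^2(1-b_0)/b_0=c^2$. Moreover,

$$\|D^{-1/2}CD^{-1/2}\|\le c/\sqrt{d_1d_2}=\sqrt{1-\alpha^2}\le1-\alpha^2/2.$$

Hence $2\mu I=(\alpha^2d_1/2)I\preceq H_m\preceq2d_2I$. Since $U$ fixes $V\xi$, both silos are minimized at $\theta^*$, and Assumptions 2 and 3 hold. For $S=0$, we have $2d_2=\kappa^2\mu/6$, as used in Section VI.

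*The reachable spaces.* Let $\zeta=(d_1+d_2)(B-b_*I)\xi$. Multiplication gives $(D+C)V\xi=(0,B^{-1/2}\zeta)$. A section in silo 1 therefore has Hessian $D$ and linear coefficient

$$Cx^{-k}-(0,B^{-1/2}\zeta).\tag{6}$$

For $s,t\ge0$, define

$$W_{s,t}=\operatorname{span}\{B^i\zeta:-s\le i<t\},$$

$$\mathcal L_{s,t}=\{(\Gamma a,B^{-1/2}a'):a\in W_{s,t},\ a'\in W_{s,t+1}\}.$$

These spaces increase with $s$ and $t$. Each $\mathcal L_{s,t}$ is $D$-invariant and contains $(0,B^{-1/2}\zeta)$. For $a\in W_{s,t}$ and $a'\in W_{s,t+1}$,

$$\begin{aligned}
Va&=(\Gamma a,B^{-1/2}Ba)\in\mathcal L_{s,t},\\
CVa&=-d_1(\Gamma a,B^{-1/2}(I-B)a)\in\mathcal L_{s,t},\\
C(\Gamma a,B^{-1/2}a')&=-d_1(\Gamma B^{-1}a',B^{-1/2}(I-B)a)\in\mathcal L_{s+1,t},\\
V^\top(\Gamma a,B^{-1/2}a')&=(I-B)a+a'\in W_{s,t+1}.
\end{aligned}\tag{7}$$

We claim that, after $s$ unaveraged exchanges and $t$ HFL rounds:

- every averaged or broadcast vector lies in $VW_{s,t}$;
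- every linear coefficient seen in silo 1 lies in $\mathcal L_{s,t}$;
- each history in silo 2 is the image under $U$ of the corresponding history in silo 1.

The claim holds initially. Suppose it holds before a step. By Lemma 1 and the first line of (7), every vector $u$ produced in silo 1 lies in $\mathcal L_{s,t}$. By Definition 1, silo 2 produces $Uu$.

An averaged exchange preserves the second property by (6) and the second line of (7). An unaveraged exchange preserves it, with $s+1$ in place of $s$, by the third line. An HFL round delivers $(u+Uu)/2=VV^\top u$, which lies in $VW_{s,t+1}$ by the fourth line. The third property persists because $U$ fixes all broadcast vectors and $f_2(u,Ux^{-k})=f_1(Uu,x^{-k})$. This proves the claim.

Each output block is thus $Vw$ with $w\in W_{S,P}$. By the definition of $\zeta$, we have $\xi-w=r(B)\xi$ for some $r$ as in Lemma 2. The relative error is at least $\beta$, and (5) completes this case.

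#### 2) The case $S>P$

Let $n=2P$, $q=1-\sqrt{8/\kappa}$, and $\xi=(q,q^2,\dots,q^n)$. In terms of the standard basis, put $w_1=e_1$ and $w_i=e_i-qe_{i-1}$ for $2\le i\le n$. Vectors whose indices have equal parity are orthogonal. Let $\Pi_1$ and $\Pi_2$ project onto the spans of the odd-indexed and even-indexed vectors, respectively. Take equal weights and

$$f_m(x)=\frac c2\sum_{k=1}^2\|\Pi_m(x^k-\xi)\|^2.$$

Assumptions 1 and 2 hold. On each device, the matrix in (3) is $\frac c4(\Pi_1+\Pi_2)$. Since $\|w_i\|^2\le2$,

$$\frac c4u^\top(\Pi_1+\Pi_2)u\ge\frac c8\sum_i\langle w_i,u\rangle^2\ge\frac c8(1-q)^2\|u\|^2=\mu\|u\|^2.$$

Thus Assumption 3 holds too.

The linear coefficient of every section is $-cqe_1$ in silo 1 and zero in silo 2. The space $\mathcal C_i=\operatorname{span}(e_1,\dots,e_i)$ is invariant under $\Pi_1$ for odd $i$ and under $\Pi_2$ for even $i$. By Lemma 1, if all broadcasts lie in $\mathcal C_t$, then all uploads lie in $\mathcal C_{t+1}$, however many exchanges occur.

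Each output block therefore lies in $\mathcal C_P$, and the squared relative error is at least $q^{2P}/(1+q^{2P})\ge q^{2P}/2$. For $\kappa\ge16$, we have $q\ge e^{-5/\sqrt\kappa}$. Since $\varphi\ge P/\sqrt\kappa$, the bound follows. ∎

### B. An Acceleration Lemma

The following is the argument of [14] with the Bregman terms retained. Those terms will absorb the error of the plain queries.

*Lemma 3:* Let $E$ be convex and differentiable with minimizer $x^*$, and write $\mathsf B(z,x)=E(z)-E(x)-\langle\nabla E(x),z-x\rangle$. Let $\lambda>0$, $v_0=x_0$, and

$$y_t=\frac{tx_t+2v_t}{t+2},\qquad v_{t+1}=v_t-\frac{t+1}{2\lambda}\nabla E(x_{t+1}).$$

Put $\tilde x_0=x^*$ and $\tilde x_t=x_t$ for $t\ge1$. Suppose that, for all $t<j$, the vectors $w_t=x_{t+1}-y_t$ and $r_t=\nabla E(x_{t+1})+\lambda w_t$ satisfy

$$\|r_t\|^2\le\lambda^2\|w_t\|^2+\tfrac{2\lambda}3\mathsf B(\tilde x_t,x_{t+1}).\tag{8}$$

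Then $E(x_j)-E(x^*)\le2\lambda\|x_0-x^*\|^2/j^2$.

*Proof:* Let $\omega_t=(t+1)/(2\lambda)$ and $\Omega_t=t(t+1)/(4\lambda)$. Then $\Omega_{t+1}=\Omega_t+\omega_t\ge\lambda\omega_t^2$ and $\Omega_{t+1}y_t=\Omega_tx_t+\omega_tv_t$. Define

$$\Psi_t=\Omega_t(E(x_t)-E(x^*))+\tfrac12\|v_t-x^*\|^2.$$

With $g=\nabla E(x_{t+1})$, expansion gives

$$\Psi_{t+1}-\Psi_t=\Omega_{t+1}\langle g,w_t\rangle+\tfrac{\omega_t^2}2\|g\|^2-\Omega_t\mathsf B(x_t,x_{t+1})-\omega_t\mathsf B(x^*,x_{t+1}).$$

The first two terms sum to at most

$$\frac{\Omega_{t+1}}{2\lambda}\big(\|r_t\|^2-\lambda^2\|w_t\|^2\big)\le\frac{\Omega_{t+1}}3\mathsf B(\tilde x_t,x_{t+1}).$$

Since $\Omega_1=\omega_0$ and $\Omega_{t+1}\le3\Omega_t$ for $t\ge1$, the sequence $\Psi_t$ is nonincreasing. The inequality $\Psi_j\le\Psi_0$ gives the result. ∎

### C. Upper Bound in Theorem 1

*The two queries.* Let $G_m=(D_m+\rho I)^{-1}$. Then $z-u_m=G_mH_m(z-\theta^*)$. Hence $\hat g(z)=\hat A(z-\theta^*)$ and $g(z)=A(z-\theta^*)$, where $\hat A$ and $A$ are the weighted averages of

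$$\hat A_m=\rho G_mH_m,\qquad A_m=H_m-H_mG_mH_m=(\rho I-O_m)G_mH_m.$$

Each $A_m$ is symmetric. From $H_m+cI\preceq D_m+\rho I\preceq H_m+3hcI$, we obtain

$$cH_m(H_m+cI)^{-1}\preceq A_m\preceq3hcI.$$

By (3), $\mu I\preceq A\preceq3hcI$. Also, $\hat A_m-A_m=O_m(\rho I-O_m)^{-1}A_m$ and $\|O_m(\rho I-O_m)^{-1}\|\le1/h$. For every real or complex $w$, it follows that

$$\|(\hat A-A)w\|^2\le h^{-2}\sum_mp_m\|A_mw\|^2\le\frac{3c}hw^*Aw=\frac\lambda6w^*Aw.\tag{9}$$

*The inner solver.* Let $\Lambda=6hc$. For a complex unit vector $w$, write $z=w^*\hat Aw=a+\delta$ with $a=w^*Aw\in(0,\Lambda/2]$. By (9), $|\delta|^2\le\lambda a/6$. Apply the inequality $|a+\delta|\le a+\operatorname{Re}\delta+|\delta|^2/(2a)$ to the pairs $(a,\delta)$ and $(\Lambda-a,-\delta)$. Adding the results gives

$$|z|+|\Lambda-z|\le\Lambda+\lambda/6.\tag{10}$$

In particular, $\operatorname{Re}z\ge-\lambda/12$, so $\|(\hat A+\lambda I)^{-1}\|\le2/\lambda$.

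Let $n=24h$, let $T_n$ be the Chebyshev polynomial, and define

$$\tau(z)=T_n(1-2z/\Lambda),\qquad q(z)=\frac{\tau(z)-\tau(-\lambda)}{\tau'(-\lambda)}.$$

Since $q(-\lambda)=0$ and $q'(-\lambda)=1$, we can write $q(z)=(z+\lambda)-(z+\lambda)^2\pi(z)$ with $\deg\pi=n-2$. Step 2 of Algorithm 2 sets

$$x_{t+1}=y_t-\pi(\hat A)\big(\hat g(y_t)+\Delta_t\big).\tag{11}$$

This takes $n-1$ plain queries, because $\hat Aw=\hat g(y_t+w)-\hat g(y_t)$.

Define $\gamma>0$ by $\cosh\gamma=1+2\lambda/\Lambda=1+6/h^2$. Then $\gamma\ge2/h$, so $n\gamma\ge48$. For $z$ in the numerical range of $\hat A$, (10) places $1-2z/\Lambda$ inside the ellipse with foci $\pm1$ that passes through $\cosh\gamma$. There $|T_n|\le\cosh(n\gamma)$. Since $|\tau'(-\lambda)|=2n\sinh(n\gamma)/(\Lambda\sinh\gamma)$,

$$|q(z)|\le\frac{\Lambda\sinh\gamma}{n\tanh(n\gamma)}=\frac{2\lambda\sqrt{1+h^2/3}}{24h\tanh(n\gamma)}\le\frac\lambda{10}.$$

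The Crouzeix–Palencia theorem [21] states that, for every square matrix $X$ and polynomial $q$, $\|q(X)\|$ is at most $1+\sqrt2$ times the maximum of $|q|$ on the numerical range of $X$. Thus $\|q(\hat A)\|\le\lambda/4$.

Let $\hat x$ solve (2), and let $w_t=x_{t+1}-y_t$. The residual of (2) at $x_{t+1}$ is

$$s_t=(\hat A+\lambda I)(x_{t+1}-\hat x)=q(\hat A)(y_t-\hat x).$$

Hence $\|s_t\|\le\frac\lambda4(\|w_t\|+\frac2\lambda\|s_t\|)$, which gives $\|s_t\|\le\lambda\|w_t\|/2$.

*One epoch.* Apply Lemma 3 to $E(x)=\frac12(x-\theta^*)^\top A(x-\theta^*)$, whose gradient is $g$. For every $t$, including $t=0$, we have $\Delta_t=(A-\hat A)(\tilde x_t-\theta^*)$. Therefore

$$r_t=s_t+(A-\hat A)(x_{t+1}-\tilde x_t).$$

Here $\mathsf B(z,x)=\frac12(z-x)^\top A(z-x)$, so (9) yields

$$\|r_t\|^2\le\tfrac{\lambda^2}2\|w_t\|^2+\tfrac{2\lambda}3\mathsf B(\tilde x_t,x_{t+1}).$$

Thus (8) holds. Since $A\succeq\mu I$,

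$$\|x_j-\theta^*\|^2\le\frac{72\kappa}{hj^2}\|x_0-\theta^*\|^2.$$

*The budgets.* Choose

$$j=\max\Big\{1,\Big\lfloor\sqrt{\kappa\min\{S,P\}/P}\Big\rfloor\Big\},\qquad h=\lceil288\kappa/j^2\rceil.$$

Then $j^2\le\kappa$, so $h\le289\kappa/j^2$. Each epoch halves the error. It uses at most $24hj\le7000\kappa/j$ HFL rounds and $j-1$ unaveraged exchanges.

Run $\lfloor jP/(7000\kappa)\rfloor$ epochs, which take at most $P$ HFL rounds. They use no unaveraged exchange if $j=1$, and at most $j^2P/\kappa\le S$ otherwise. Finally, $\varphi\le(j+2)P/\kappa\le3jP/\kappa$, so there are at least $\varphi/21000-1$ epochs. Every step is symmetric in the sense of Definition 1. ∎

### D. Proof of Theorem 2

Equip the tuples $X=(x_m)_m$ with the norm $\|X\|^2=\sum_mp_m\|x_m\|^2$, and let

$$E(X)=\sum_mp_m\big[f_m(x_m)+\tfrac c2\|x_m-\bar x\|^2\big].$$

This convex function is minimized at $(\theta^*,\dots,\theta^*)$ with value $F(\theta^*)$, and $E(X)\ge F(\bar x)$. Its gradient has components $\nabla f_m(x_m)+c(x_m-\bar x)$. Algorithm 1 therefore has the form in Lemma 3 with $\lambda=3c$.

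Let $Y=(y_m)_m$, and let $X$ be the result of Step 2. Block $(m,k)$ of $\nabla E(X)+3c(X-Y)$ is the sum of three terms:

- the gradient of (1) at $x_m^k$;
- $\nabla_kf_m(x_m)-\nabla_kf_m(x_m^k,y_m^{-k})$;
- $c(\bar y^k-\bar x^k)$.

Each of the three resulting tuples has norm at most $c\|X-Y\|$, by Step 2, Assumption 1, and Jensen's inequality, respectively. Thus (8) holds. Lemma 3 and Assumption 3 show that the output of an epoch satisfies

$$\|\bar x-\theta^*\|^2\le\frac{12\kappa}{j^2}\|x_0-\theta^*\|^2\le\tfrac14\|x_0-\theta^*\|^2.$$

An epoch takes $2j$ rounds, which proves the first claim.

If the sections are $L$-smooth, (1) is $4c$-strongly convex and $(L+4c)$-smooth. Start at $y_m^k$, at distance $d$ from the minimizer of (1), and take $Q$ gradient steps of size $1/(L+4c)$. Put $\chi=(L/(L+4c))^Q$. The final gradient has norm at most $(L+4c)\chi d$, and the displacement is at least $(1-\chi)d$. The condition in Step 2 holds once $\chi\le c/(L+5c)$, which the stated number of steps ensures. ∎

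### E. Proof of Proposition 1

Let $\psi(d)=\eta\sum_{i=0}^{Q-1}(1-\eta d)^i$. For a symmetric $2\times2$ matrix $H=D+O$ with diagonal part $D$, put

$$\Psi=\psi(D),\quad T=I-\Psi H,\quad X=T^{R-1}(I-\Psi D),\quad Y=-T^{R-1}\Psi O.$$

Then $X+Y=T^R$.

First take $H=aa^\top$ with $0<a_1<a_2$. Choose $a$ so small that $\|H\|<L$, $\eta a_2^2<1$, $a^\top\Psi a<1$, and $\|Y\|<1$. Then $I-T^R=\nu\Psi aa^\top$, where $\nu=\sum_{i=0}^{R-1}(1-a^\top\Psi a)^i>0$.

We claim that $w=(I-Y)^{-1}\Psi a$ is not parallel to $a$. Modulo the span of $\Psi a$, the map $T$ is the identity and $\Psi Oa\equiv-\Psi Da$. Hence $(I-Y)a\equiv(I-\Psi D)a$. If $w$ were parallel to $a$, then $(I-\Psi D)a$ would be parallel to $\Psi a$. The function

$$\frac{1-d\psi(d)}{\psi(d)}=\Big(\eta\sum_{i=1}^Q(1-\eta d)^{-i}\Big)^{-1}$$

would then take equal values at $a_1^2$ and $a_2^2$. It is strictly decreasing on $(0,1/\eta)$, which proves the claim.

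Choose a unit vector $e$ with $\langle e,w\rangle\langle e,a\rangle<0$. Then

$$e^\top(I-Y)^{-1}Xe=1-\nu\langle e,w\rangle\langle e,a\rangle>1.$$

Now add a small positive multiple of $I$ to $H$, and update the derived matrices. By continuity, we retain $e^\top(I-Y)^{-1}Xe>1$, $\|Y\|<1$, and $\|H\|<L$.

Give each device the space $\mathbb R^2$, and let $\theta^*=0$. Silo 1 has Hessian $\left(\begin{smallmatrix}D&O\\O&D\end{smallmatrix}\right)$, which is a permutation of $H\oplus H$. Silo 2 has equal weight and is obtained by applying the reflection $2ee^\top-I$ on both devices. Initialize every device at $e$.

By symmetry, both devices in silo 1 hold the same vector $x_t$ just before the $t$th averaging, and those in silo 2 hold its reflection. Each global block is $s_te$, where $s_t=e^\top x_t$. Because HFM exchanges first, the next $Q$ steps produce $(I-\Psi D)s_te-\Psi Ox_t$. Each of the remaining $R-1$ VFL rounds applies $T$. Thus

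$$x_{t+1}=Yx_t+s_tXe,\qquad x_0=e.$$

Suppose $\limsup_t|s_t|^{1/t}\le1$. For $u\in[0,1)$, the series $s(u)=\sum_ts_tu^t$ converges, and so does $\sum_tx_tu^t$ because $\|Y\|<1$. The recursion gives

$$s(u)\big[1-u\,e^\top(I-uY)^{-1}Xe\big]=e^\top(I-uY)^{-1}e.$$

The right side is positive because $\|uY\|<1$. The bracket is continuous on $[0,1]$, equals one at $u=0$, and is negative at $u=1$. It therefore vanishes somewhere in $(0,1)$, a contradiction. ∎
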